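# The Space Complexity of Tabular Reinforcement Learning under Execution Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose actions take effect late usually either embeds the pending actions in its state, at a cost exponential in the delay, or learns a world model. Valensi et al. (2024) asked whether a model-free method can do without embedding. We answer this for worst-case tabular problems, using the standard space criterion for being model-free. Consider $S$ states, $A$ actions, effective horizon $H$, and observed Markov delays of at most $M$ with a known law. We show that $SA\min\{A^{M-1},MH/\varepsilon^2,S\}$ bits carried between episodes suffice, up to polylogarithmic factors, to learn a policy with $\varepsilon$-optimal normalized return. We prove a lower bound that matches up to such factors and a constant in the exponent of the first term. It allows unlimited data and computation. It assumes $\varepsilon\le10^{-4}$, delays in $[M/2,M]$ that rise by bounded steps, $M$ above a constant, and $S$ and $H/M$ at least polylogarithmic. Thus, when $H\ge S$, a delay logarithmic in $S$ can force every learner to store nearly $S^2A$ bits, the size of the transition kernel. For constant delay and high accuracy, we also locate the threshold for this effect, and we build a single task whose near-optimal policies reveal an arbitrary kernel placed inside it.

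## 1 Introduction

An agent in a standard Markov decision process (MDP) can act well without knowing much about its dynamics. The transition kernel has $S^2A$ entries, whereas a table of $SA$ action values is enough for optimal control. This gap is the basis of the usual formal definition of model-free reinforcement learning (RL): an algorithm is model-free if it uses less space than a model would (Strehl et al., 2006; Jin et al., 2018).

Execution delay changes the picture, because a decision is applied only after a queue of earlier decisions has moved the system. There are two established remedies. The first appends the queue to the state, which multiplies the table size by $A^M$ (Katsikopoulos & Engelbrecht, 2003). The second learns a forward model and rolls it through the queue (Walsh et al., 2009; Derman et al., 2021). Valensi et al. (2024) extend the second remedy to random delays, in a framework they call stochastic execution-delay MDPs (SED-MDPs). They leave open whether some method can avoid both the model and the embedding.

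We study the quantitative form of their question: how many bits must a learner retain in order to act near-optimally under delay? Under the conditions below, and up to polylogarithmic factors, the answer is

$$SA\cdot\min\Big\{A^{\Theta(M)},\ \frac{MH}{\varepsilon^2},\ S\Big\}.$$

The first term is the cost of embedding and the last is the cost of a model. The middle term is a third option, which helps only when the state space is large compared with the horizon. For long horizons no third option exists.

Our contributions are the following.

1. We prove the lower bound for all learners, regardless of their sample size and running time (Theorem 4.1). It holds for $\varepsilon\le10^{-4}$ and every delay process in $[M/2,M]$ with bounded upward steps. It needs $M$ above a constant, and $S$ and $H/M$ at least polylogarithmic.
2. For constant delay and $\varepsilon\lesssim1/(S\log S)$, we show that the embedded table is incompressible, up to logarithms, until it reaches model size at $M\approx1+\log_AS$ (Theorem 4.2). Here $A$ is a power of two, $S\gtrsim MA$ and $H\gtrsim M$.
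3. We place an arbitrary kernel inside a task with one fixed reward. Without delay, one policy is optimal for all kernels. With a logarithmic constant delay, the kernel can be recovered from any policy that is optimal to inverse-polynomial accuracy (Theorem 4.3).
4. We prove the upper bound for every observed Markov delay process with known law (Theorem 5.1). The middle term is attained, in polynomially many episodes, by a learner that stores only a list of corrections to a uniform model. We count memory kept between episodes and do not bound planning cost.

## 2 Related work

State augmentation for delayed control is studied by Katsikopoulos & Engelbrecht (2003), and by Bouteiller et al. (2021) for random delays. Walsh et al. (2009), Derman et al. (2021) and Valensi et al. (2024) replace it with forward prediction. For linear systems, every stabilizing dead-time controller has an observer–predictor structure (Mirkin & Raskin, 2003). None of these works bounds the memory of an arbitrary learner.

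The statistical cost of delay is well understood. Improving on Chen et al. (2023), Lee & Jamieson (2026) show that observation delay multiplies the minimax regret by roughly $\sqrt{\min\{M,S\}}$. Their algorithm stores an empirical kernel. A logarithmic delay is therefore almost free in samples, while we show that it can cost a factor of nearly $S$ in space relative to a Q-table. One stage of our construction, where several guesses are committed before a transition is seen, resembles their CodeMDP.

Sun et al. (2019) separate model-based from model-free learning in factored MDPs by restricting how the learner accesses states. Richens et al. (2025) extract world models from agents that are competent on a family of goals, and Cifuentes (2026) extends this to randomized agents and partial observability. Harwood et al. (2026) ask how much a single optimal policy reveals about its environment. Without delay, a deterministic stationary policy carries at most $S\log A$ bits. Theorem 4.3 shows that under delay one reward can play the role of a whole family of goals.

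Our proofs borrow several ideas. The lower bound uses fingerprints modulo a random prime (Karp & Rabin, 1987), as in space-bounded interactive proofs (Condon & Lipton, 1989) and memory checking (Blum et al., 1994). It ends with the entropy argument for the index problem (see Kremer et al., 1999). The algorithm combines optimistic exploration (Brafman & Tennenholtz, 2002), multiplicative corrections of a hypothesis distribution (Hardt & Rothblum, 2010), and the principle of fitting a model only to value functions (Farahmand et al., 2017). Its horizon dependence comes from a total-variance argument in the style of Azar et al. (2013).

## 3 Preliminaries

A SED-MDP is a tuple $(\mathcal S,\mathcal A,P,r,\mu,\gamma,\zeta,\bar a)$. It has $S\ge2$ states, $A\ge2$ actions, a kernel $P$, rewards $r(s,a)\in[0,1]$, an initial distribution $\mu$, and a discount factor $\gamma$. The delays $z_t\in\{0,\dots,M\}$, with $M\ge1$, form an exogenous time-homogeneous Markov chain with law $\zeta$. This includes both the i.i.d. delays and the random walks of Valensi et al. (2024).

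At time $t$ the agent sees $(s_t,z_t)$ and makes a decision $\hat a_t$. The environment executes
$$a_t=\hat a_{\tau_t},\qquad \tau_t=\max\{t':t'+z_{t'}\le t\},$$
or the default action $\bar a_t$ if no decision has arrived. Then $s_{t+1}\sim P(\cdot|s_t,a_t)$.

Policies may be randomized and history-dependent. We use normalized values
$$v^\pi=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad v^*=\sup_\pi v^\pi .$$
Interaction is episodic: after each observed transition, the episode ends with probability $1-\gamma$. Its mean length is $H=1/(1-\gamma)$, and $v^\pi$ is the expected reward of its last step.

Throughout, $\varepsilon\in(0,1/2]$, $\log$ is binary, and $\Lambda=\log(SAMH/\varepsilon)$.

## 4 Memory in a Stochastic Execution-Delay MDP

In this section we (1) define bounded-memory learners, (2) state the main lower bound, and (3) sharpen it for constant delay.

### 4.1 Bounded-memory learners

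A *$B$-bit learner* knows every component of the SED-MDP except $P$. It carries a string $w\in\{0,1\}^B$ between episodes. During an episode it follows a policy $\pi_w$. Afterwards it replaces $w$ by an arbitrary randomized function of $w$ and the whole episode. Computation is free, and so is memory of the current episode, including the pending queue.

Let $w_e$ be the string used in episode $e$. The learner is *$\varepsilon$-accurate* if, for every $P$,
$$\limsup_{E\to\infty}\frac1E\sum_{e=1}^E\mathbb E\,[v^*-v^{\pi_{w_e}}]\le\varepsilon .$$
Let $B^*=B^*(S,A,H,\varepsilon,\zeta)$ be the least $B$ such that an $\varepsilon$-accurate $B$-bit learner exists for every $(r,\mu,\bar a)$. No convergence rate is required, so a lower bound on $B^*$ applies in particular to every learner with sublinear regret.

### 4.2 The lower bound

Call $\zeta$ *$J$-steady* if, almost surely, $M/2\le z_t\le M$ and $z_{t+1}\le z_t+J$ for all $t$.

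**Example.** A constant delay is $0$-steady. I.i.d. delays on $\{M-J,\dots,M\}$ are $J$-steady when $M\ge2J$. A lazy random walk confined to $[M/2,M]$ is $1$-steady.

**Theorem 4.1.** *For every integer $J\ge0$ there is a constant $C$ with the following property. If $\zeta$ is $J$-steady, $\varepsilon\le10^{-4}$, $M\ge C$, $H\ge CM\Lambda$ and $S\ge\Lambda^C$, then*
$$B^*\ \ge\ \Lambda^{-C}\,SA\,\min\Big\{A^{M/C},\ \frac{MH}{\varepsilon^2},\ S\Big\}.$$

The proof is in Appendix A.2. Its difficulty is that an environment with $S$ states can display only $S$ different questions, whereas we need up to $S^2A$ of them. Moreover, each answer shifts the mean of a single trial by as little as $S^{-1/2}$. We make the agent carry both the question and a running score in its action queue. The environment keeps only short fingerprints of them, and the delay hides each fingerprint until it has been used. Repeated trials then turn the small shift into a gap of order $\varepsilon$.

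### 4.3 Constant delay and high accuracy

When the delay is constant and $\varepsilon$ is small, a simpler construction gives the exact exponent. The next two results are proved in Appendix A.3.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $z_t\equiv M\ge2$ and let $A$ be a power of two. If $S\ge CMA$, $H\ge4M+2$ and $\varepsilon\le1/(CS\log S)$, then*
$$B^*\ge C^{-1}\min\{SA^M,\ S^2A/M\}.$$

The same construction shows that the stored information can be a world model in the literal sense.

**Theorem 4.3.** *Let $N,A\ge2$ be powers of two and $\delta\in(0,1)$. Put $M=\lceil\log_AN\rceil+\lceil\log_A(\sqrt{2N}/\delta)\rceil$ and let $H\ge4M+2$. Every kernel $p$ on $N$ states and $A$ actions can be placed in an MDP with $O(M(N+A)+\sqrt N/\delta)$ states, whose other components do not depend on $p$, so that:*

1. *Without delay, one policy is optimal for every $p$.*
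2. *With constant delay $M$, there is a fixed map $\pi\mapsto\tilde p$ such that $v^*-v^\pi\le\delta^2/(64N)$ implies*
$$\frac1{NA}\sum_{u,a}\|\tilde p(\cdot|u,a)-p(\cdot|u,a)\|_1^2\le\delta^2 .$$

**Remark.** Derman et al. (2021) and Valensi et al. (2024) conclude that Markov policies attain the optimal return, which would conflict with Theorem 4.2. Their theorems concern the law of $(s_{\tau_t},a_t)$, but the return depends on the law of $(s_t,a_t)$. Appendix A.3 includes an instance on which every Markov policy is suboptimal. We do not use those results.

## 5 Learning with a Correction Log

We now describe a learner that stores neither a model nor an embedded table.

**Augmented states.** Let $q\in\mathcal A^M$ list the actions currently scheduled for the next $M$ steps, with $q=\bar a$ initially. A decision $\hat a$ with delay $z$ produces the vector $(q_0,\dots,q_{z-1},\hat a,\dots,\hat a)\in\mathcal A^{M+1}$. Its first entry $a$ is executed, and the remaining entries form the next queue $q'$. Hence $\xi=(s,q,z)$ is the state of an ordinary finite MDP, in which a stationary deterministic policy attains $v^*$ (Puterman, 1994).

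**Optimistic planning.** Given a kernel $\hat P$ and a set $\mathcal K\subseteq\mathcal S\times\mathcal A$ of known pairs, let $\hat V(\xi)=\max_{\hat a}\hat Q(\xi,\hat a)\in[0,1]$ be the unique solution of
$$\hat Q(\xi,\hat a)=\begin{cases}(1-\gamma)r(s,a)+\gamma\hat P_{s,a}f_{q',z}&\text{if }(s,a)\in\mathcal K,\\ 1&\text{otherwise,}\end{cases}\qquad f_{q',z}(s')=\sum_{z'}\zeta(z'|z)\hat V(s',q',z').$$
Here $\hat P_{s,a}f$ is the mean of $f$ under $\hat P(\cdot|s,a)$. Let $\hat\pi$ be the greedy policy, with ties broken in a fixed way.

**Algorithm description.** Put $\lambda=\varepsilon/120$ and $n=\lceil HL_0/\lambda^2\rceil$, where $L_0$ is a large constant times $M\log A+\Lambda$. Start with $\mathcal K=\emptyset$, uniform rows in $\hat P$, and an empty log. Each iteration computes $\hat V$ and $\hat\pi$ and then proceeds as follows.

1. *Correct.* For each $(s,a)\in\mathcal K$ in turn, replay the policy that discovered this pair and collect $n$ fresh successor states. Consider the functions $h=\pm(f_{q,z}-\hat P_{s,a}f_{q,z})$ for all $q,z$. If the sample mean of some $h-3\lambda h^2$ exceeds $2\lambda/H$, set
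$$\hat P(s'|s,a)\leftarrow\hat P(s'|s,a)\,(1+\lambda h(s')),$$
append $(s,a,q,z,\pm)$ to the log, and start a new iteration.
2. *Explore.* For each pair outside $\mathcal K$, estimate to within $\lambda/(2SA)$ the probability that an episode of $\hat\pi$ executes it. If some estimate is at least $3\lambda/(2SA)$, add that pair to $\mathcal K$ and to the log, and start a new iteration.
3. *Commit.* Follow $\hat\pi$ forever.

**What is stored.** The learner keeps the log, one batch of samples and a few counters. Replaying a prefix of the log reconstructs the corresponding $\mathcal K$, $\hat P$, $\hat V$ and $\hat\pi$ exactly. A correction may change all $S$ entries of a row, yet it is named by a single queue.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every delay law $\zeta$,*
$$B^*\ \le\ \Lambda^C\,SA\,\min\Big\{A^{M-1},\ \frac{MH}{\varepsilon^2},\ S\Big\}.$$
*The last two terms are attained by learners that, with probability at least $1-\varepsilon/2$, commit to an $\varepsilon/2$-optimal policy after $\mathrm{poly}(S,A,M,H,1/\varepsilon)$ episodes.*

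The proof is in Appendix B. Combining the two bounds gives the following.

**Corollary.** *Assume the conditions of Theorem 4.1, and let $M\ge C\log_AS$ for its constant $C$. Then $B^*=SA\min\{MH/\varepsilon^2,S\}$ up to a factor $\Lambda^{O(1)}$. If also $MH\ge S$, then $B^*=S^2A$ up to such a factor, already at $\varepsilon=10^{-4}$.*

## 6 Discussion

Under the conditions of Theorem 4.1, a learner can save more than a polylogarithmic factor over a model in only two situations. One is a delay of $O(\log_AS)$. The other is $MH/\varepsilon^2\ll S$. Outside them, storing as much as a world model is necessary in the worst case.

The hard instances are engineered, and natural environments may need far less memory. Three questions remain. We do not know the best constant in the exponent of $A^{\Theta(M)}$ at constant accuracy. Our lower bounds do not cover delays that often return to zero or jump upward by large amounts. Finally, our learners plan in the augmented MDP, so they save persistent memory but not computation.

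# Appendix

## A Lower bounds

Each lower bound draws $P$ from a finite family with common $(r,\mu,\bar a)$. We show that $\mathbb E[v^*-v^{\pi_w}]\ge2\varepsilon$ for every $B$-bit random variable $w$, however it depends on $P$, and every family of policies $(\pi_w)$. Apply this to each $w_e$ and average over $e$. Since the family of kernels is finite, one of them violates $\varepsilon$-accuracy. Hence $B^*>B$.

All our environments have absorbing states WIN and LOSE. The reward is $1$ in WIN and $0$ elsewhere. We add unreachable states if fewer than $S$ are used.

### A.1 Hiding signs in a transition

Let $d$ be a power of two. For $x,y\in\{0,1\}^{\log d}$ write $\chi_y(x)=(-1)^{\langle x,y\rangle}$. For a sign vector $\theta=(\theta_y)\in\{\pm1\}^d$ define
$$\beta=(300\,d\ln(2d))^{-1/2},\qquad f_\theta(x)=\beta\sum_y\theta_y\chi_y(x).$$
Call $\theta$ *admissible* if $\max_x|f_\theta(x)|\le1$. By Hoeffding's inequality and a union bound, the fraction of inadmissible vectors is at most $(2d)^{-149}$.

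For admissible $\theta$, let $Q_\theta$ be the law of $(x,\sigma)$, where $x$ is uniform and $\sigma\in\{\pm1\}$ has conditional mean $f_\theta(x)$. Orthogonality of the $\chi_y$ gives
$$\mathbb E_{Q_\theta}[\sigma\chi_y(x)]=\beta\theta_y,\qquad \mathbb E_xf_\theta(x)^2=\beta^2d.\tag{1}$$

**Lemma A.1.** *Let $\Theta=(\theta^c)$ assign independent uniform admissible vectors to $K$ cells $c$, and let $w$ take at most $2^B$ values. Let $T$ consist of $t$ samples $(c,x,\sigma)$. In each sample, $c$ is uniform on a prescribed set of cells and $(x,\sigma)\sim Q_{\theta^c}$. Assume that, given $\Theta$, the samples are independent of each other and of $w$. If $B\le Kd/100$ and $t\beta^2\le K/100$, then*
$$\frac1{Kd}\sum_{c,y}\mathbb E\,\big|\mathbb E[\theta^c_y\mid w,T]\big|\le\frac13 .$$

*Proof.* We measure entropy in nats. A sign with mean $m$ has entropy between $\ln2-m^2$ and $\ln2-m^2/2$.

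We have $\mathrm{Ent}(\Theta)\ge Kd\ln2-K/100$ and $I(\Theta;w)\le Kd/100$. By (1), the entropy of each sample given $\Theta$ is within $\beta^2d$ of the maximum possible on its range. Hence $I(\Theta;T\mid w)\le t\beta^2d\le Kd/100$. Subadditivity now gives
$$\frac12\sum_{c,y}\mathbb E\big(\mathbb E[\theta^c_y\mid w,T]\big)^2\le Kd\ln2-\mathrm{Ent}(\Theta\mid w,T)\le0.03\,Kd .$$
The claim follows from Cauchy–Schwarz, since $\sqrt{0.06}<1/3$. ∎

### A.2 Proof of Theorem 4.1

We may assume that $A$ is a power of two. Otherwise, use the largest power of two below $A$, which is at least $\max\{A/2,\sqrt A\}$, and make the other actions duplicates. Constants in $O(\cdot)$ depend only on $J$, and $C$ is chosen last.

We first remove the effect of dropped and repeated actions. Put
$$\kappa=J+1,\qquad m_0=\lfloor M/(2\kappa)\rfloor,\qquad m_1=\lceil M/\kappa\rceil .$$
The environment consists of a counter modulo $\kappa$ and a finite *machine* with states $X_0,X_1,\dots$. The action executed at time $l\kappa$ is the machine's input $\alpha_l$, which drives its transition from $X_l$ to $X_{l+1}$. All other actions are ignored. At time $t$ the agent therefore sees $X_{\lceil t/\kappa\rceil}$.

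**Lemma A.2.** *Let $\zeta$ be $J$-steady.*

*(a) Under any policy, $\alpha_l$ is a function of the policy's coins, the delays, and $X_0,\dots,X_{l-m_0}$.*

*(b) Consider a rule that fixes $\alpha_l$ for $l<m_1$ and otherwise computes it from $X_0,\dots,X_{l-m_1}$. Some policy implements this rule, provided $\bar a$ agrees with the fixed inputs.*

*Proof.* (a) A decision executed at time $l\kappa$ was made at a time $t\le l\kappa-M/2$. Then $\lceil t/\kappa\rceil\le l-m_0$.

(b) At time $t$, put $e_t=t+z_t$ and send the input with index $\lceil e_t/\kappa\rceil$. This index is at most $\lceil t/\kappa\rceil+m_1$, so the input can be computed. Suppose decision $t$ is executed at time $l\kappa$. Then $e_t\le l\kappa<e_{t+1}\le e_t+\kappa$, so $\lceil e_t/\kappa\rceil=l$. If no decision has arrived, then $l\kappa<M$ and the default action is correct. ∎

**Parameters.** Let $\Gamma=\min\{A^{M/C},MH/\varepsilon^2,S\}$. Let $C_1\ge4$ be a constant, fixed by the state count below. Define the following in order.

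- $D$ is the largest power of two not exceeding $\max\{1,\Gamma/\Lambda^{C_1}\}$.
- $F=3F_0+1$, where $F_0$ is the number of base-$A$ digits of $6AD^2M$. Then $F\log A=O(\Lambda)$. Also $F=O(\log M+M/C)$, so $3F\le m_0$ for large $C$.
- $k$ is the largest power of two with $k^2\le D$ and $3kF\le m_0$. Put $d=D/k^2$, and take $\beta$ as in Appendix A.1.
- $R=\lceil(320\varepsilon/\beta)^2\rceil$, $L=\lceil4\sqrt R\rceil$ and $\nu=\log(ADkd)$.
- $W$ is the least power of two with $(W-3k)F\ge m_1$. Then $WF\le2(m_0+m_1)\le3M$.

Since $\varepsilon\le10^{-4}$ and $\beta^2\le1/200$, we have
$$\beta^2R\le1/100,\qquad R\le2d^2,\qquad L\le5\sqrt R.\tag{2}$$

**The program.** The unknown part of the machine is one admissible vector for each cell $(u,a,j,i)$, where $0\le u<D$, $a\in\mathcal A$ and $0\le j,i<k$.

Inputs are grouped into *frames* of $F$ symbols, and frames into *blocks* of $W$. The program uses three integer registers: a clock $n$, a query $\omega$ and a score $Z$, initially $(0,0,L)$. The clock increases by one after each frame. The other registers change only between blocks.

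In each of the first $\nu$ blocks, the machine draws a fair bit $b$ during the first frame and keeps it. After the block, $\omega\leftarrow2\omega+b$. The resulting $\nu$ bits encode a uniform tuple $(y,j,u,a)$ with $y\in\{0,1\}^{\log d}$. The action $a$ is the last base-$A$ digit of $\omega$.

The next $R$ blocks are *rounds*. Round $\rho$ has three stages.

1. *Sampling* ($2k$ frames). There are $k$ trials of two frames each, and a trial is skipped if a sample is already held. In the first frame the machine draws $(j',i)$ uniformly and then $(x,\sigma)\sim Q_{\theta^{(u,a,j',i)}}$. In the second frame it discards the sample unless $j'=j$.
2. *Guessing* ($k$ frames). The last symbols of these frames encode signs $g_0,\dots,g_{k-1}$. If a sample with index $i$ is held, then in frame $i$ the machine replaces it by $o_\rho=g_i\sigma\chi_y(x)$. If no sample was kept, $o_\rho=0$.
3. *Waiting.* The machine holds $o_\rho$ until the block ends. Then $Z\leftarrow Z+o_\rho$ if $0<Z<2L$. Otherwise $Z$ stays frozen.

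At the end of one final frame, the machine enters WIN with probability $\frac12+\frac Z{4L}$, and LOSE otherwise.

**Keeping the registers in the queue.** The machine does not store the registers. In every frame the agent must write $n$, $\omega$ and $Z$, in that order and with $F_0$ digits each, followed by one guess symbol. By (2), all true values fit. The machine runs the program on the written values. A frame is *truthful* if these equal the true values.

Frame $0$ is compared directly with $(0,0,L)$. At the start of each frame, the machine draws a prime uniformly from the first $2F\log A$ primes. It reduces the three written numbers modulo this prime and applies the program's update to the residues. It then compares the result with the residues of the next frame, and enters LOSE on a mismatch. This is possible because every update has the form $x\mapsto x+c$ or $x\mapsto2x+c$. Where the program is undefined on untruthful input, the machine also enters LOSE.

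**Number of states.** The phase counter, the position within a frame, two primes and their residues take $\Lambda^{O(1)}$ values in total. The current stage, and the test $0<Z<2L$, follow from comparing $n$, $n\bmod W$ and $Z$ with constants. Each comparison needs one flag while the digits are read.

Beyond this, the machine holds one item at a time: a bit, a prefix of $u$, a sample, an outcome, or the final score. This item takes $O(D)$ values.

- To draw a sample, the machine loads $u$ while reading $\omega$ and makes the random transition on the last digit, which is the action $a$. Thus $a$ is never stored.
- Comparing $j'$ with $j$, comparing $i$ with the low bits of the clock, and computing $\chi_y(x)$ each need one more bit.

Hence at most $D\Lambda^{C_1}$ states are used, for a suitable constant $C_1$.

We take $G=\lfloor S/(D\Lambda^{C_1})\rfloor\ge1$ disjoint copies with independent unknown vectors, and start in a uniformly random copy. There are $K=GDAk^2$ cells in all, and
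$$Kd=GAD^2\ge\frac{SA\,\Gamma}{4\Lambda^{2C_1}}.\tag{3}$$

**Duration.** WIN can be entered only at one fixed time $T_0=O(M(\nu+R))$, and $\nu=O(\Lambda)$. If $d<4$, then $R=O(1)$. If $d\ge4$, maximality of $k$ gives $6kF>m_0$, and also $D\le MH/(\varepsilon^2\Lambda^{C_1})$. In that case
$$R\le1+O(\varepsilon^2d\Lambda)\le1+O(\varepsilon^2\Lambda^3D/M^2)\le1+O\big(H/(M\Lambda)\big).$$
So $T_0=O(M\Lambda+H/\Lambda)\le H/2$ for large $C$. Therefore
$$v^\pi=\gamma^{T_0}\,\mathbb P^\pi(\text{WIN}),\qquad\gamma^{T_0}\ge1/2.\tag{4}$$

**An informed policy.** Fix $\Theta$. Consider the rule that writes truthful frames and guesses $g_i=\theta_y^{(u,a,j,i)}$ in the current copy. Its first block is a fixed word of length at least $m_1$, independent of $\Theta$, and we choose $\bar a$ to agree with it. Each later block is determined by the machine states up to the end of the first $3k$ frames of the preceding block. Since $(W-3k)F\ge m_1$, Lemma A.2(b) implements the rule.

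A round keeps a sample with probability $p_k=1-(1-1/k)^k\ge1/2$. Given the copy and the query, the outcomes $o_\rho\in[-1,1]$ are independent, with mean $p_k\beta$ by (1).

By (2), their total drift is at most $\sqrt R/10$. The score can therefore freeze only if a centered partial sum reaches $3\sqrt R$ in absolute value. By Kolmogorov's inequality this has probability at most $1/9$. Each $o_\rho$ is independent of whether the score froze earlier, so the final score satisfies $\mathbb E[Z-L]\ge\frac89p_k\beta R$. Thus
$$\mathbb P(\text{WIN})\ge\frac34+\frac89\cdot\frac{p_k\beta R}{4L}.\tag{5}$$

**Lying does not pay.** Fix any policy and consider the event that frame $n\ge1$ is the first untruthful one. Since $2F\le m_0$, Lemma A.2(a) shows that the inputs through frame $n$ do not depend on the prime drawn for frame $n-1$. The true registers through frame $n$ do not depend on it either. That prime is therefore still uniform given this event and the discrepancy.

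The discrepancy in some register is a nonzero integer of magnitude below $A^F$. It has at most $F\log A$ prime divisors, so the lie is detected with probability at least $1/2$. A lie in frame $0$ is always detected.

Let $I_\rho$ indicate that all frames through the guessing stage of round $\rho$ are truthful and that the score is not frozen when the round starts. Put $\Delta=\sum_\rho I_\rho o_\rho$. Then $|\Delta|\le L$, and $\Delta=Z-L$ on truthful runs. Since $\frac34+\frac\Delta{4L}\ge\frac12$ always,
$$\mathbb P(\text{WIN})\le\mathbb E\Big[\mathbf 1_{\text{truthful}}\Big(\frac34+\frac\Delta{4L}\Big)\Big]+\frac12\,\mathbb P(\text{untruthful})\le\frac34+\frac{\mathbb E\Delta}{4L}.\tag{6}$$

**A learner with little memory.** Now draw $\Theta$ as in Lemma A.1, and let the policy be $\pi_w$ with $B\le Kd/100$. For each copy, each pair $(u,a)$, and each of the $kR$ trials, draw a sample in advance. The machine uses these samples as long as the frames are truthful.

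Let $T_\rho$ contain all the samples for rounds before $\rho$. There are at most $GDAkR\le KR$ of them, so Lemma A.1 applies by (2). Let $\Xi$ collect the copy, the $\nu$ query bits, the primes, the delays and the policy's coins. It is independent of $(\Theta,w,T_\rho)$.

Since $3kF\le m_0$, Lemma A.2(a) shows that the inputs in the first $3k$ frames of round $\rho$ depend only on machine states from before that round. Hence $I_\rho$ and the products $I_\rho g_i$ are functions of $(w,T_\rho,\Xi)$. Let $c_i$ be the cell $(u,a,j,i)$ of the current copy. By (1),
$$\mathbb E[I_\rho o_\rho\mid\Theta,w,T_\rho,\Xi]=\frac{p_k\beta}k\sum_iI_\rho\,g_i\,\theta^{c_i}_y .$$
Average first over $\Theta$ given $(w,T_\rho,\Xi)$, and then over the rest. For uniform $i$, the pair $(c_i,y)$ is uniform and independent of $(\Theta,w,T_\rho)$. So Lemma A.1 yields
$$\mathbb E[I_\rho o_\rho]\le\frac{p_k\beta}{Kd}\sum_{c,y}\mathbb E\,\big|\mathbb E[\theta^c_y\mid w,T_\rho]\big|\le\frac{p_k\beta}3 .$$
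Summing over $\rho$ and using (2) and (4)–(6),
$$\mathbb E[v^*-v^{\pi_w}]\ge\frac12\Big(\frac89-\frac13\Big)\frac{p_k\beta R}{4L}\ge\frac{\beta\sqrt R}{160}\ge2\varepsilon .$$
Hence $B^*>Kd/100$, and (3) completes the proof. ∎

### A.3 Proof of Theorems 4.2 and 4.3

Write $M=n_1+n_2$ with $n_1,n_2\ge1$, and let $d\le A^{n_1}$ be a power of two. Fix a finite set $\mathcal U$ and a map $\varphi:\mathcal A^{n_2}\to[-1,1]$. Let $p(\cdot|u,a)$ be a distribution on $\{0,1\}^{\log d}\times\{\pm1\}$ for each $u\in\mathcal U$ and $a\in\mathcal A$. Define
$$m(u,a,y)=\mathbb E_{p(\cdot|u,a)}[\sigma\chi_y(x)].$$

The environment records the time in its state and behaves as follows.

- At time $0$ it displays a uniform $a\in\mathcal A$. With probability $1/2$ it then enters an *audit* that remembers $a$.
- Otherwise, at times $1,\dots,n_1$ it displays only a uniform $y\in\{0,1\}^{\log d}$. With probability $1/2$ it then enters an audit that remembers $y$.
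- Otherwise, at times $n_1+1,\dots,M$ it displays only a uniform $u\in\mathcal U$.

Actions executed before time $M$ are ignored. The action executed at time $M$ is called $a'$. The next $n_1$ actions encode a vector $y'$ in their last $\log d$ bits. The following $n_2$ actions encode a report $\psi$ through $\varphi$.

The environment enters WIN or LOSE at time $2M+1$. The first audit wins exactly when $a'=a$, and the second exactly when $y'=y$. Without an audit, the environment draws $(x,\sigma)\sim p(\cdot|u,a')$ at time $M$ and computes $\sigma\chi_{y'}(x)$ while reading $y'$. It then wins with probability $1-(\psi-\sigma\chi_{y'}(x))^2/4$, which is the score of Brier (1950). This takes $n_2|\mathcal U|+O(M(A+d)+A^{n_2-1})$ states.

Under delay $M$, the triple $(a',y',\psi)$ is given by the decisions at times $0,\dots,M$. We regard it as the policy's random response to the unaudited history $(a,y,u)$. That history contains no sample from $p$.

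**Lemma A.3.** *Suppose $H\ge4M+2$, and every value of $m$ is within $\eta$ of the range of $\varphi$. Then every policy satisfies, for uniform $(a,y,u)$,*
$$\mathbb E\,(\psi-m(u,a,y))^2\le32\,(v^*-v^\pi)+\eta^2 .$$

*Proof.* Each audit coin is tossed after the audited decisions have been made. Therefore
$$\mathbb P(\text{LOSE})=\tfrac12\mathbb P(a'\ne a)+\tfrac14\mathbb P(y'\ne y)+\tfrac1{16}\mathbb E(\psi-\sigma\chi_{y'}(x))^2 .$$
When $(a',y')=(a,y)$, the last square has conditional mean $(\psi-m)^2+1-m^2$, a quantity that never exceeds $4$. When $(a',y')\ne(a,y)$, the first two terms charge at least $1/4$. Hence
$$\mathbb P(\text{LOSE})\ge\tfrac1{16}\,\mathbb E[(\psi-m)^2+1-m^2].$$
The policy that copies $a$ and $y$ and reports the value nearest to $m$ loses with probability at most $\frac1{16}\mathbb E[\eta^2+1-m^2]$. Subtract, and use $v^\pi=\gamma^{2M+1}\mathbb P(\text{WIN})$ with $\gamma^{2M+1}\ge1/2$. ∎

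*Proof of Theorem 4.2.* Take $n_2=1$ and $|\mathcal U|=\lfloor S/2\rfloor$. Let $d$ be the largest power of two not exceeding $\min\{A^{M-1},S/(C'M)\}$. For a suitable constant $C'$ and large $C$, at most $S$ states are used.

Let $p(\cdot|u,a)=Q_{\theta^{(u,a)}}$ with independent uniform admissible vectors, and let $\varphi$ have range $\{\pm\beta\}$. Then $m=\beta\theta_y^{(u,a)}$ and $\eta=0$.

If $B\le|\mathcal U|Ad/100$, Lemma A.1 with $t=0$ gives $\mathbb E[\psi m]\le\beta^2/3$. So $\mathbb E(\psi-m)^2\ge\beta^2$. Lemma A.3 then gives $\mathbb E[v^*-v^{\pi_w}]\ge\beta^2/32$, which is at least $2\varepsilon$ for large $C$. ∎

For the remark in Section 4.3, pair up the actions and give paired actions opposite vectors $\theta^{(u,a)}$. A Markov policy's report is independent of $(a,y)$ given $u$. Then $\mathbb E[\psi m]=0$, and Lemma A.3 gives $v^*-v^\pi\ge\beta^2/16$.

*Proof of Theorem 4.3.* Take $|\mathcal U|=d=N$, identify successor states with vectors $x$, and set $\sigma\equiv1$. Let $n_1$ and $n_2$ be the two summands of $M$. Let $\varphi$ list the midpoints of $A^{n_2}$ equal subintervals of $[-1,1]$. Then $\eta=A^{-n_2}\le\delta/\sqrt{2N}$, and the state count is as claimed.

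Without delay, the agent sees the audited value or the computed sign before it must respond. It passes every audit and reports the grid point nearest to the sign. The grid is symmetric, so this is optimal for every $p$.

With delay, let $\bar\psi(u,a,y)$ be the policy's mean report, and define
$$\tilde p(x|u,a)=\frac1N\sum_y\bar\psi(u,a,y)\chi_y(x).$$
Cauchy–Schwarz and Parseval's identity give $\|\tilde p(\cdot|u,a)-p(\cdot|u,a)\|_1^2\le\sum_y(\bar\psi-m)^2$. By Jensen's inequality and Lemma A.3, the average over $(u,a)$ is at most $N\big(32(v^*-v^\pi)+\eta^2\big)\le\delta^2$. ∎

## B Upper bounds

### B.1 A planning lemma

**Lemma B.1.** *Let $\lambda\le1/40$. Suppose that for all $(s,a)\in\mathcal K$ and all $f=f_{q,z}$,*
$$|P_{s,a}f-\hat P_{s,a}f|\le10\lambda\,\mathrm{Var}_{P_{s,a}}(f)+6\lambda/H.\tag{7}$$
*Suppose also that an episode of $\hat\pi$ executes a pair outside $\mathcal K$ with probability at most $2\lambda$. Then $v^*-v^{\hat\pi}\le60\lambda$.*

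*Proof.* Run a policy $\pi$ in the true environment. Stop with payoff $1$ when a pair outside $\mathcal K$ is executed. Otherwise stop when the episode ends, with the last reward as payoff. The expected payoff $u^\pi$ satisfies $u^\pi\ge v^\pi$ and $u^{\hat\pi}\le v^{\hat\pi}+2\lambda$.

Let $Y_t=\hat V(\xi_t)$ before stopping, and let $Y_t$ equal the payoff afterwards. Condition on the history and on the decision $\hat a$ at a step before stopping. If the executed pair is in $\mathcal K$, then
$$\mathbb EY_{t+1}=(1-\gamma)r(s,a)+\gamma P_{s,a}f_{q',z},\qquad\mathrm{Var}(Y_{t+1})\ge\gamma\,\mathrm{Var}_{P_{s,a}}(f_{q',z}).$$
So (7) gives
$$|\mathbb EY_{t+1}-\hat Q(\xi_t,\hat a)|\le10\lambda\,\mathrm{Var}(Y_{t+1})+6\lambda/H .$$
This also holds outside $\mathcal K$, where $Y_{t+1}=1=\hat Q(\xi_t,\hat a)$.

The functions $\Phi_\pm(y)=y\pm20\lambda y^2$ are nondecreasing and $2$-Lipschitz on $[0,1]$. They satisfy $\mathbb E\Phi_\pm(Y)=\Phi_\pm(\mathbb EY)\pm20\lambda\mathrm{Var}(Y)$. Moreover $\hat Q(\xi_t,\hat a)\le Y_t$, with equality under $\hat\pi$. The variance terms therefore cancel, leaving
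$$\mathbb E\Phi_-(Y_{t+1})\le\Phi_-(Y_t)+\frac{12\lambda}H\ \text{ under every }\pi,\qquad\mathbb E\Phi_+(Y_{t+1})\ge\Phi_+(Y_t)-\frac{12\lambda}H\ \text{ under }\hat\pi .$$
The expected number of steps is at most $H$. Summing gives $u^\pi\le\mathbb EY_0+32\lambda$ and $u^{\hat\pi}\ge\mathbb EY_0-32\lambda$. Since $\Phi_-$ is in fact $1$-Lipschitz, the first of these improves to $u^\pi\le\mathbb EY_0+26\lambda$. Hence $v^*\le u^{\hat\pi}+58\lambda\le v^{\hat\pi}+60\lambda$. ∎

### B.2 Proof of Theorem 5.1

A learner is $\varepsilon$-accurate if, with probability at least $1-\varepsilon/2$, it commits in finite time to an $\varepsilon/2$-optimal policy. We give one such learner for each term.

**The middle term.** Run the algorithm of Section 5 for at most $U+SA+1$ iterations, where $U=\lceil SAH\ln S/\lambda^2\rceil$. To collect a batch for $(s,a)$, take the first transition from this pair in each episode that executes it. Allow at most $\lceil2nSA/\lambda\rceil$ episodes per batch. If either limit is exceeded, commit to an arbitrary policy.

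The samples in a batch are i.i.d. from $P(\cdot|s,a)$, and the tested functions are fixed before the batch is drawn. For a tested $h$, put $X=h-3\lambda h^2$. Since $|h|\le1$, we have $X^2\le2h^2$ and $|\lambda X|\le1$. Hence $\mathbb Ee^{\pm\lambda X}\le\exp(\pm\lambda\mathbb EX+2\lambda^2\mathbb Eh^2)$. By Markov's inequality, with probability at least $1-2e^{-L_0}$ the sample mean $\bar X$ satisfies
$$|\bar X-\mathbb EX|\le2\lambda\,\mathbb Eh^2+\lambda/H.\tag{8}$$

Each estimate in Step 2 uses $O((SA/\lambda)^2\Lambda)$ episodes. When these estimates are accurate, each pair in $\mathcal K$ is executed by its discovering policy with probability at least $\lambda/(SA)$. By a Chernoff bound, its batch is then incomplete with probability at most $e^{-n/4}$.

There are $2(M+1)A^M$ tests per batch. With suitable constants, a union bound shows that with probability at least $1-\varepsilon/2$ all estimates are accurate, all batches are complete, and (8) always holds. We work on this event.

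A correction preserves normalization and positivity, because $\hat P_{s,a}h=0$ and $|\lambda h|<1$. When it is made, (8) gives $\mathbb Eh-\lambda\mathbb Eh^2>\lambda/H$. It therefore lowers $\mathrm{KL}(P_{s,a}\|\hat P_{s,a})$ by
$$\mathbb E\ln(1+\lambda h)\ge\lambda\mathbb Eh-\lambda^2\mathbb Eh^2>\lambda^2/H .$$
These divergences are nonnegative and initially sum to at most $SA\ln S$. So there are at most $U$ corrections. There are also at most $SA$ additions to $\mathcal K$, so the learner reaches Step 3.

In the last iteration no test triggers a correction. Put $\Delta=P_{s,a}f-\hat P_{s,a}f$. Applying (8) with both signs gives
$$|\Delta|\le5\lambda\big(\mathrm{Var}_{P_{s,a}}(f)+\Delta^2\big)+3\lambda/H .$$
This implies (7), since $5\lambda\Delta^2\le|\Delta|/2$. Each pair outside $\mathcal K$ is executed with probability at most $2\lambda/(SA)$. Lemma B.1 now gives $v^*-v^{\hat\pi}\le\varepsilon/2$.

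Each log entry takes $O(M\log A+\log S)$ bits, a batch takes $O(n\log S)$ bits, and the counters take $O(\Lambda)$ bits. The total is $\Lambda^{O(1)}SAMH/\varepsilon^2$, and the number of episodes is polynomial.

**The last term.** Omit Step 1 and the log. When Step 2 discovers a pair, use the current policy to collect $O((S+\Lambda)H^2/\lambda^2)$ samples from it, with an episode limit as above. Store their counts and use the empirical distribution as its row of $\hat P$.

Apply Hoeffding's inequality to all subsets of $\mathcal S$. With probability at least $1-\varepsilon/2$, exploration succeeds as before and every stored row has $\ell_1$ error at most $\lambda/H$. Then (7) holds and Lemma B.1 applies. The counts take $O(S^2A\Lambda)$ bits, and the number of episodes is polynomial.

**The first term.** There are at most $N_0=S(M+1)A^M$ augmented states. Enumerate the stationary deterministic policies on them. Evaluate each policy on $O((N_0\log A+\log(1/\varepsilon))/\varepsilon^2)$ episodes, by counting the successes of a coin whose bias is the episode's last reward. Keep the best policy found.

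By Hoeffding's inequality, all estimates are within $\varepsilon/4$ with probability at least $1-\varepsilon/2$. The learner stores two policies and a few counters, which takes $O(N_0\log A+\log(1/\varepsilon))$ bits. If the first term is the minimum, then $A^{M-1}\le S$ and so $M=O(\Lambda)$. The memory is then $\Lambda^{O(1)}SA^M$. ∎
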